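# Two-Site Approximate Matrix Multiplication over Sliding Window with Near-Optimal Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Sketches based on co-occurring directions approximate the product $X_WY_W^\top$ of two windowed streams with $O(1/\epsilon)$ columns, whereas sampling and random projection use about $1/\epsilon^2$. The smaller sketches assume that one machine sees both streams. We ask how much must be communicated to keep this advantage when $X$ and $Y$ arrive at different sites.

We give TS-COD, a randomized protocol with the same space bound as the single-site algorithm SO-COD. In the *normalized* setting it stores $O(1/\epsilon)$ columns per site and exchanges $O(\epsilon^{-2}\log^4(1/\epsilon))$ bits per window, whatever the dimensions and the window length $N$. In the *unnormalized* setting, with squared norms in $[1,R]$, we determine the trade-off up to logarithmic factors. With memory for $m$ columns, where $1/\epsilon\lesssim m\lesssim\min\{N,\epsilon^{-2}\}$, the optimal communication is $\tilde\Theta(\epsilon^{-2}\min\{R,N/m\})$ bits per window. Deterministic protocols with small memory need $\Omega(N/\epsilon)$ bits. For the offline problem we obtain the exact order $\Theta(\epsilon^{-2})$.

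## 1 Introduction

Approximate matrix multiplication (AMM) summarizes the correlation between two vector streams, such as search queries and advertisements. Co-occurring Directions (COD) [10] achieves spectral error $\epsilon\|X\|_F\|Y\|_F$ with $O(1/\epsilon)$ columns. Xian et al. [18] carried this guarantee to sliding windows with SO-COD, which keeps $O(\epsilon^{-1}\log R)$ columns. Yao et al. [19] obtained the same bound, and AeroSketch [22] later reduced the update time.

In such applications the two streams are often collected by different systems. If the sites do not talk, they can use a common random projection [14] or coordinated sampling [4], but the sketch then has about $1/\epsilon^2$ columns. If one site forwards a sample to the other, the traffic grows with the dimension.

The fast update of SO-COD suggests a third option. It maintains factorizations $Q_XR_X$ and $Q_YR_Y$ separately, and the streams interact only through the small matrix $R_XR_Y^\top$. Two sites can therefore run it by exchanging $O(1/\epsilon)$ words per arrival. After subsampling, this is $\tilde O(\epsilon^{-3})$ words per window. Distributed PCA [2] on the sample would likewise exchange $1/\epsilon$ vectors of length $\epsilon^{-2}$. *How much do the two streams really need to know about each other?*

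To our knowledge, earlier work does not answer this. Distributed matrix tracking [6, 22] assigns each whole observation to one site. The closest result is that of Rahmani et al. [13], who split the features of i.i.d. sub-Gaussian samples between two agents. They show that $\tilde\Theta(d_xd_y/\eta^2)$ interactive bits are necessary and sufficient for operator-norm error $\eta$. For isotropic data this is the rate $\epsilon^{-2}$ in our normalization. They do not consider worst-case streams, bounded memory or windows.

We introduce **TS-COD** (Two-Site Co-Occurring Directions). Like [18, 21], it records large directions as snapshots, an idea that goes back to [8]. The difference is that each site detects large directions *in its own data* and announces them with a constant number of bits per coefficient. Once neither site has a large direction, both can fold their columns together at random without communicating. An announcement removes energy in proportion to its length, which bounds the total traffic.

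We treat normalized streams in Section 3 and unnormalized streams in Section 4. Section 5 shows that our communication is optimal up to logarithms, even among protocols with far more memory. It also shows that a norm range $R$, which costs a factor $\log R$ in space, costs a factor $R$ in communication on long windows. Section 6 removes the logarithms for the offline problem. Table 1 compares the methods.

**Table 1.** Normalized model, with $N\ge\epsilon^{-2}$ and $d_x,d_y\ge1/\epsilon$.

| Method | Memory per site | Communication per window |
|---|---|---|
| Common sample | $\tilde O(\epsilon^{-2})$ columns | none |
| Forward a sample, then SO-COD | $O(1/\epsilon)$ columns | $\tilde O(d_x\epsilon^{-2})$ words |
| SO-COD, exchanging $R_X,R_Y$ | $O(1/\epsilon)$ columns | $O(N/\epsilon)$ words |
| The same, on a sample | $O(1/\epsilon)$ columns | $\tilde O(\epsilon^{-3})$ words |
| **TS-COD** (Theorem 1) | $O(1/\epsilon)$ columns | $\tilde O(\epsilon^{-2})$ bits |
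| Any protocol (Theorem 3) | $o(d_x\epsilon^{-2})$ bits | $\Omega(\epsilon^{-2})$ bits |
| Any deterministic protocol (Theorem 4) | $o(N/\epsilon)$ bits | $\Omega(N/\epsilon)$ bits |

## 2 Preliminaries

### 2.1 Notations and Basic Concepts

We write $\|\cdot\|$ for the Euclidean and spectral norms. The *energy* of a matrix is its squared Frobenius norm. The two sites are called Alice and Bob.

A *split matrix* is a matrix $Z=\binom{Z_A}{Z_B}$ whose top $d_x$ rows are held by Alice and whose bottom $d_y$ rows are held by Bob. The sites can add split matrices, and multiply them on the right by a matrix that both know, without communicating. Note that $\|Z\|^2\le\|Z_A\|^2+\|Z_B\|^2$. Since $Z_AZ_B^\top$ is a block of $ZZ^\top$, it suffices to approximate the latter, as in [20].

### 2.2 Problem Definition

At time $t$, Alice receives $x_t\in\mathbb R^{d_x}$ and Bob receives $y_t\in\mathbb R^{d_y}$, with $\|x_t\|^2,\|y_t\|^2\in[1,R]$. The case $R=1$ is called *normalized*. The stream is fixed in advance. We assume $\epsilon\le1/3$ and $d_x,d_y\ge1/\epsilon$.

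The sites share a clock and a public random string, neither of which counts toward memory. They may exchange bits after each arrival. As usual, the time, the random string and the bits sent so far determine who speaks next, if anyone.

**Definition 1 (Two-site AMM over a sliding window).** At time $T\ge N$, let $X_W$ and $Y_W$ consist of the columns with indices in $W=\{T-N+1,\dots,T\}$. A protocol is an *$(\epsilon,\delta)$-approximation* if, for every stream and every such $T$, Alice can output $A_W$ and Bob can output $B_W$, without further communication, so that with probability at least $1-\delta$,
$$\|X_WY_W^\top-A_WB_W^\top\|\le\epsilon\|X_W\|_F\|Y_W\|_F .$$
Its *communication per window* is the largest number of bits sent in any $N$ consecutive steps.

As in [18], upper bounds on memory count real words. Appendix A.10 converts them to bits. Communication is always counted in bits.

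### 2.3 Concentration Inequalities

**Lemma 1.** Let $\psi=\exp\big(-\frac{r^2/2}{\sigma^2+\kappa r/3}\big)$.

(a) [16] Let $\Delta_1,\Delta_2,\dots$ be symmetric $D\times D$ martingale differences with $\|\Delta_j\|\le\kappa$. The probability that some $k$ has both $\|\sum_{j\le k}\Delta_j\|\ge r$ and $\|\sum_{j\le k}\mathbb E_{j-1}\Delta_j^2\|\le\sigma^2$ is at most $2D\psi$.

(b) [11] Let $\xi_j$ be independent centered vectors in a Hilbert space, with $\|\xi_j\|\le\kappa$ and $\sum_j\mathbb E\|\xi_j\|^2\le\sigma^2$. Then $\Pr[\|\sum_j\xi_j\|\ge r]\le2\psi$.

(c) [7] A matrix $M$ with independent centered entries satisfies
$$\mathbb E\|M\|=O\Big(\max_i\big(\textstyle\sum_j\mathbb EM_{ij}^2\big)^{1/2}+\max_j\big(\sum_i\mathbb EM_{ij}^2\big)^{1/2}+\big(\sum_{i,j}\mathbb EM_{ij}^4\big)^{1/4}\Big).$$

## 3 Our Solution

We first describe a deterministic protocol and then reduce its communication. Throughout, $\ell=\lceil1200/\epsilon\rceil$. We have not optimized constants or running time. Proofs are in Appendix A.

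### 3.1 Algorithm Description

**Sketch Structure.** Time is cut into *epochs* of $N$ steps. In each epoch a fresh *tracker* receives split columns $z_1,z_2,\dots$ and emits time-stamped split columns called *snapshots*. It has *error* $\Delta$ if, after every input, the inputs $z$ and snapshots $f$ so far satisfy
$$\Big\|\sum zz^\top-\sum ff^\top\Big\|\le\Delta .$$
Each site keeps its halves of the snapshots of the current and the previous epoch.

**One-Sided Snapshots.** All snapshots are produced by the following procedure.

> **Algorithm 1: Deflate$(Z,\theta)$**, for a split matrix with $c$ columns.
>
> While $\|Z_A\|^2>\theta$ or $\|Z_B\|^2>\theta$ (each site reports one bit):
> 1. A site over the threshold, Alice if both are, computes a top unit right singular vector $v$ of its half.
> 2. It rounds $\sqrt c\,v$ to the nearest $q\in\mathbb Z^c$ and sends $q$.
> 3. Both set $u=q/\|q\|$, emit $Zu$, and replace $Z$ by $Z(I-uu^\top)$.

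The rounding is coarse, but it causes no error, because whatever $u$ misses remains in $Z$. This resembles error feedback in gradient compression [17]. Appendix B gives an example.

**Lemma 2.** If Deflate emits $f_1,\dots,f_k$ and leaves $Z'$, then $ZZ^\top=Z'Z'^\top+\sum_if_if_i^\top$. Moreover $\|f_i\|^2>\theta/2$ for all $i$, $\|Z'\|^2\le2\theta$, and $O(1+kc)$ bits are sent.

**Update Algorithm.** Our first tracker combines Deflate with the shrinking step of Frequent Directions [5]. It is a two-site version of the trackers in [18, 21]. It is given a bound $n$ on the number of inputs and a bound $E$ on their total energy.

> **Algorithm 2: Register$(n,E)$.** Start with an empty $Z$, and put $\eta=E/n$. On input $z$:
> 1. Append $z$ to $Z$ and run Deflate$(Z,E/\ell)$.
> 2. If $Z$ has $2\ell$ columns, *shrink* it as follows.
>    - Each site sends its Gram matrix, with entries rounded to the nearest multiple of $\eta/(4\ell)$.
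>    - Let $\Gamma$ be the sum of the two messages plus $\frac\eta2I$. Both compute the same orthonormal eigenvectors $v_i$ of $\Gamma$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$.
>    - Replace $Z$ by the $\ell$ columns $\sqrt{1-\lambda_\ell/\lambda_i}\,Zv_i$ for $i\le\ell$, reading $0/0$ as $0$.

**Lemma 3.** On $k\le n$ inputs of total energy at most $E$, Register has error $5E/\ell$, emits at most $2\ell$ snapshots, and sends $O(k\ell\log(2n))$ bits.

**Query Algorithm.** Each site outputs its halves of the snapshots whose stamps lie in $W$.

**Complexity Analysis.** A window is a suffix of one epoch followed by a prefix of the next, and a suffix is a difference of two prefixes. The query error is therefore at most three times the tracker error. Feeding $z_t=\binom{x_t}{y_t}$ to Register$(N,2N)$ gives a deterministic protocol for normalized streams. It has error $30N/\ell\le\epsilon N$, stores $O(1/\epsilon)$ columns, and sends $O(\epsilon^{-1}N\log(2N))$ bits per window.

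### 3.2 A Low-Communication Update Algorithm

Register pays about $\ell$ bits per input, so we aim to give it only $\tilde O(\ell)$ inputs. Sampling reduces a normalized epoch to $\tilde O(\ell^2)$ columns, and a filter does the rest.

We set the parameters for general $R$. Let $L$ be the least positive integer with $2^L\ge192R\ell^3L/\delta$, so that $L=O(\log\frac R{\epsilon\delta})$. Put
$$g=\max\Big\{1,\Big\lfloor\frac N{8R\ell^2L}\Big\rfloor\Big\},\qquad n=\min\{N,\,24R\ell^2L\}.$$

**Sampling.** Divide time into runs of $g$ steps. The random string selects one step from each run, uniformly and independently. Any $N$ consecutive steps contain at most $\min\{N,N/g+2\}\le\min\{n,3N/g\}$ selected steps.

**Lemma 4.** Fix a window $W$, and let $W'$ be its selected steps. Let $\Lambda=\sum_{t\in W}\|x_t\|\|y_t\|$, so that $N\le\Lambda\le\|X_W\|_F\|Y_W\|_F$. With probability at least $1-2^{-L}$,
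$$\Big\|g\sum_{t\in W'}x_ty_t^\top-X_WY_W^\top\Big\|\le\frac\Lambda\ell\qquad\text{and}\qquad g\sum_{t\in W'}\|x_t\|\|y_t\|\le2\Lambda .$$

**Random Folding.** The filter is a binary counter of blocks with $c$ columns each. It merges two blocks by adding a randomly signed and permuted copy of one to the other. As in randomized mergeable summaries [1], the merge errors have mean zero and largely cancel. Deflation is what makes their variance small.

> **Algorithm 3: Filter$(E)$**, for $\ell\ge L$. Put $c=\lceil\ell/L\rceil$ and $\theta=E/(40\ell L^3)$. Keep a buffer and slots $0,1,2,\dots$, all initially empty. On input $z$:
> 1. Append $z$ to the buffer and deflate it with threshold $\theta$. Stop if it has fewer than $c$ columns.
> 2. Move the buffer's contents to $Z$, and set $h=0$.
> 3. While slot $h$ holds a block $Z_1$:
>    - Draw a fresh public uniformly random signed permutation matrix $P$.
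>    - Set $Z\leftarrow Z_1+ZP$ and run Deflate$(Z,\theta)$.
>    - Empty slot $h$ and increase $h$ by one.
> 4. Put $Z$ in slot $h$.

**Lemma 5.** Run Filter on a fixed sequence of at most $n$ inputs of total energy at most $E$. It stores $O(\ell)$ columns. With probability at least $1-2^{-L}$, it has error $2E/\ell$ and emits at most $160\ell L^3$ columns, of total energy at most $2E$.

**Theoretical Analysis.** Define Track$(E)$ to be Filter$(E)$ with its output fed to Register$(160\ell L^3,2E)$. Only Register's snapshots are kept. Track halts if Filter is about to emit more than $160\ell L^3$ columns, or Register more than $2\ell$. If $\ell<L$, Track$(E)$ is simply Register$(n,E)$.

**Lemma 6.** On a fixed sequence of $k\le n$ inputs of total energy at most $E$, Track always stores $O(\ell)$ columns, emits at most $2\ell$ snapshots and sends $O(kL^2+\ell^2L^4)$ bits. With probability at least $1-2^{-L}$ it has error $12E/\ell$.

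TS-COD runs Track$(6N)$ in each epoch on the selected columns $\sqrt g\binom{x_t}{y_t}$.

**Theorem 1.** On normalized streams, TS-COD is an $(\epsilon,\delta)$-approximation whose outputs have $O(1/\epsilon)$ columns. Alice uses $O(d_x/\epsilon)$ words and Bob uses $O(d_y/\epsilon)$ words. The communication per window is
$$O\Big(\frac1{\epsilon^2}\log^4\frac1{\epsilon\delta}\Big)\text{ bits}.$$

## 4 General Unnormalized Model

For general $R$ we use layers with geometrically growing budgets, following [18, 21]. We call the resulting protocol ML-TS-COD. It takes an integer memory parameter $m$ with $1/\epsilon\le m\le\min\{N,\epsilon^{-2}\}$. If $N<1/\epsilon$, the sites can simply store the window.

### 4.1 Algorithm Description

**Balancing.** At a selected step, the sites exchange $\alpha=\lceil\log_2\|x_t\|\rceil$ and $\beta=\lceil\log_2\|y_t\|\rceil$. They form
$$z_t=\sqrt g\binom{2^{(\beta-\alpha)/2}x_t}{2^{(\alpha-\beta)/2}y_t},\qquad\omega_t=2g\,2^{\alpha+\beta}.$$
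The off-diagonal block of $z_tz_t^\top$ is $gx_ty_t^\top$. Both sites know the *charge* $\omega_t$, and
$$\|z_t\|^2\le\omega_t\le8g\|x_t\|\|y_t\|.\tag{1}$$

**Multi-Layer Sketch Structure.** Layer $i$, for $0\le i\le\lceil\log_2R\rceil$, has budget $E_i=16\cdot2^iN$. It divides the selected columns into its own epochs. An epoch closes with the first column that brings its charge above $E_i$ or its number of columns above $n$. The layer retains the snapshots of the open epoch and of the last closed epoch.

**Update Algorithm.** The first $m$ columns of an epoch, and its closing column, are stored directly as snapshots. Any other columns go to a fresh Track$(E_i)$. Thus a short epoch starts no tracker.

**Query Algorithm.** The sites choose the lowest layer whose two retained epochs contain every selected step of $W$. They output its snapshots stamped in $W$, or zero if no layer qualifies. Both know all epoch boundaries, so they choose the same layer.

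**Theorem 2.** ML-TS-COD is an $(\epsilon,\delta)$-approximation whose outputs have $O(m)$ columns. Alice uses $O(md_x\log(2R))$ words and Bob uses $O(md_y\log(2R))$ words. The communication per window is
$$O\Big(\frac{\min\{R,N/m\}}{\epsilon^2}\log^5\frac R{\epsilon\delta}\Big)\text{ bits}.$$

Taking $m=\lceil1/\epsilon\rceil$ gives the space bound of the single-site algorithm in [18].

## 5 Communication Lower Bound

The bounds in this section hold even if the estimate may be any function of both sites' memories. They do not restrict Bob's memory. We start from a standard fact.

**Lemma 7.** Let $F\subseteq\mathbb R^n$ be a subspace of dimension at most $n/8$, and let $v$ be uniform in $\{\pm1\}^n$. Then $\Pr[\operatorname{dist}(v,F)^2<n/2]\le2^{-n/9}$.

The next lemma says that, to multiply two random matrices accurately, one party must send a constant number of bits per entry of its input. The proof combines asymmetric rectangle counting [9] with the selection of nearly independent vectors used for Gap-Hamming-Distance [3, 15]. It finishes with a volume argument.

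**Lemma 8.** Let $\gamma=2^{-40}$, $n\ge300$ and $1\le s\le n/8$. Alice holds a uniform $G\in[-1,1]^{d\times n}$. Bob holds an independent uniform $V=(v_1,\dots,v_s)\in\{\pm1\}^{n\times s}$. Consider a protocol in which Alice sends at most $a$ bits and Bob sends at most $b\le ns/40$ bits. Suppose that with probability at least $1/2$, Bob outputs vectors $w_j$ satisfying $\|w_j-Gv_j\|\le\gamma\sqrt{nd}$ for all $j$. Then $a\ge nd/8$.

Now consider a stream of columns of squared norm $R$. Any segment of length $N/R$ will dominate some later window if unit columns follow it. Alice cannot afford to store the segment and does not know what will follow. The sites must therefore pay for each segment as it passes.

**Theorem 3.** There is an absolute constant $c_0>0$ with the following property. Let $m$ be an integer with $1/\epsilon\le m\le\min\{N,c_0\epsilon^{-2}\}$, and put $K=\min\{R,N/m\}$. Consider an $(\epsilon,1/3)$-approximation in which Alice keeps at most $c_0md_x$ bits between steps. Then on some execution, within the first $N$ steps,

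- Bob sends more than $c_0K\epsilon^{-2}$ bits, or
- Alice sends more than $c_0Kmd_x$ bits.

In particular, the communication per window is $\Omega(K\epsilon^{-2})$.

Take $d_x=d_y=d$ and give each site $S$ bits of memory. Theorems 2 and 3, with Appendix A.10, show that the optimal communication per window is
$$\tilde\Theta\Big(\frac1{\epsilon^2}\min\Big\{R,\frac{Nd}S\Big\}\Big)\qquad\text{for}\qquad\frac d\epsilon\cdot\mathrm{polylog}\le S\le c_1d\min\{N,\epsilon^{-2}\}.$$
Here $c_1>0$ is a constant, and the hidden factors are polylogarithmic in $NRd/\epsilon$.

For long normalized windows this gives a threshold. The cost stays at $\tilde\Theta(\epsilon^{-2})$ as memory grows from about $1/\epsilon$ to about $1/\epsilon^2$ columns. It then drops to zero, because the sites can store the sample of Lemma 4. Communication must also run in both directions: if Bob is silent, Alice has to store or send $\Omega(d_x\epsilon^{-2})$ bits.

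Randomization is necessary as well.

**Theorem 4.** Let $R=1$ and $N\ge100$. Suppose a deterministic $(\epsilon,0)$-approximation keeps $S$ bits at Alice and sends $b$ bits per window. Then $S+b>\frac N{25}\lfloor\frac1{3\epsilon}\rfloor$.

Hence, with $o(N/\epsilon)$ bits of memory, the protocol of Section 3.1 is optimal among deterministic ones up to a factor $O(\log N)$. Exchanging SO-COD's factors $R_X,R_Y$ is likewise optimal up to the word size.

## 6 The Offline Case

When the sites hold their whole matrices and memory is unrestricted, the logarithms disappear.

**Algorithm Description.** Each site scales its matrix to unit energy and undoes the scaling on its output. Write the singular value decompositions as $X=\sum_i\sigma_ip_iu_i^\top$ and $Y=\sum_j\tau_jq_jv_j^\top$. Put $k_i=\lfloor\sigma_i^2/\epsilon^2\rfloor$ and $k_j'=\lfloor\tau_j^2/\epsilon^2\rfloor$. Call an index *heavy* if this number is at least $1/\epsilon$.

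For each heavy $i$, Alice takes $k_i$ fresh public standard Gaussian vectors $h_r$. She sends $k_i$ and the signs of $\langle u_i,h_r\rangle$. Bob forms the usual one-bit estimate [12]
$$\hat u_i=\frac{\sqrt{\pi/2}}{k_i}\sum_r\operatorname{sign}\langle u_i,h_r\rangle\,h_r .$$
Alice outputs the column $\sigma_ip_i$, and Bob outputs the matching column $\sum_{j:k_j'\le k_i}\tau_j\langle\hat u_i,v_j\rangle q_j$. They treat each heavy $j$ in the same way with the roles exchanged, summing over the $i$ with $k_i<k_j'$.

**Theorem 5.** This protocol uses one simultaneous exchange of $O(\epsilon^{-2})$ bits. It outputs matrices $A,B$ with at most $2/\epsilon$ columns and $\mathbb E\|XY^\top-AB^\top\|=O(\epsilon)\|X\|_F\|Y\|_F$.

Conversely, let $m$ be an integer with $1/\epsilon\le m\le\epsilon^{-2}/32$, and let $d_x\ge8m$. In any protocol that outputs at most $m$ columns and has error at most $\epsilon\|X\|_F\|Y\|_F$ with probability $2/3$, Bob sends at least $\epsilon^{-2}/72-1$ bits in the worst case.

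## 7 Conclusion

Two sites can maintain a sliding-window product in the space used by one, at a communication cost that does not depend on the dimensions. Up to logarithmic factors, that cost is $\epsilon^{-2}\min\{R,N/m\}$ bits per window. Our results are theoretical, and we have not evaluated the protocol experimentally. It remains open whether the logarithms in Theorem 1 can be removed, as they can offline, and how the cost grows with more than two sites.

## A Proofs

### A.1 Proof of Lemma 2

The identity follows from $I=(I-uu^\top)^2+uu^\top$.

We have $\|q-\sqrt c\,v\|\le\sqrt c/2$. So $q\ne0$, and $v$ is within distance $1/2$ of the line through $q$. This gives $\langle u,v\rangle^2\ge3/4$. If Alice announced $q$, then
$$\|Zu\|^2\ge\|Z_Au\|^2\ge\|Z_A\|^2\langle u,v\rangle^2>\theta/2,$$
and the same holds for Bob. Each iteration thus removes more than $\theta/2$ energy, so the loop ends. At that point $\|Z'\|^2\le2\theta$.

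Finally, $\|q\|_1\le\sqrt c\,\|q\|\le3c/2$. Writing the entries of $q$ in signed unary takes $O(c)$ bits. ∎

### A.2 Proof of Lemma 3

Rounding changes each Gram matrix by at most $2\ell\cdot\eta/(8\ell)=\eta/4$ in spectral norm. Hence
$$Z^\top Z\preceq\Gamma\preceq Z^\top Z+\eta I .$$
A shrink subtracts $D=ZQZ^\top\succeq0$ from $ZZ^\top$, where
$$Q=\sum_{i\le\ell}\frac{\lambda_\ell}{\lambda_i}v_iv_i^\top+\sum_{i>\ell}v_iv_i^\top .$$
We have $\|D\|\le\|Q^{1/2}\Gamma Q^{1/2}\|\le\lambda_\ell$. We also have $\operatorname{tr}D\ge\operatorname{tr}(Q\Gamma)-2\ell\eta\ge\ell\lambda_\ell-2\ell\eta$. Therefore $\|D\|\le\operatorname{tr}D/\ell+2\eta$.

By Lemma 2, after every input,
$$\sum zz^\top=\sum ff^\top+ZZ^\top+\sum D .$$
Taking traces shows that $\sum\operatorname{tr}D\le E$ and that there are at most $2\ell$ snapshots. There are at most $k/\ell$ shrinks, so $\sum\|D\|\le E/\ell+2\eta n/\ell=3E/\ell$. Shrinking does not increase $\|Z\|$, so $\|ZZ^\top\|\le2E/\ell$. The error is thus at most $5E/\ell$.

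After deflation each Gram entry has magnitude at most $E/\ell$, so its rounded value takes $O(\log(2n))$ bits. The shrinks cost $O((k/\ell)\ell^2\log(2n))$ bits in total. Deflation costs $O(k+\ell\min\{k,\ell\})$ bits. ∎

### A.3 Proof of Lemma 4

The claim is trivial if $g=1$. Otherwise $gR\le\Lambda/(8\ell^2L)$.

For each run, let $\xi=gx_ty_t^\top$ if its selected step $t$ lies in $W$, and $\xi=0$ otherwise. These matrices are independent, and their means sum to $X_WY_W^\top$. Also $\|\xi\|_F\le gR$, and
$$\sum\mathbb E\|\xi\|_F^2=g\sum_{t\in W}\|x_t\|^2\|y_t\|^2\le gR\Lambda .$$
Apply Lemma 1(b) to the centered matrices in Frobenius norm, with $\kappa=2gR$, $\sigma^2=gR\Lambda$ and $r=\Lambda/\ell$. The first inequality fails with probability at most $2e^{-2L}$. The same argument for the scalars $\|\xi\|_F$ gives the second inequality. Finally, $4e^{-2L}\le2^{-L}$. ∎

### A.4 Proofs of Lemmas 5 and 6

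**Storage.** The choice of $L$ gives $2^L\ge8n\ell$. A block of level $h$ represents $2^hc$ inputs, so $h\le L-3$. Between inputs there are at most $L$ blocks, counting the buffer. Since $c\le2\ell/L$, Filter stores $O(\ell)$ columns.

**One merge.** Merging deflated blocks $Z_1,Z_2$ gives
$$(Z_1+Z_2P)(Z_1+Z_2P)^\top=Z_1Z_1^\top+Z_2Z_2^\top+\Delta,$$
where $\Delta=M+M^\top$ and $M=Z_2PZ_1^\top$.

A uniform signed permutation satisfies $\mathbb EP=0$ and $\mathbb E[PCP^\top]=\frac{\operatorname{tr}C}cI$ for every fixed $C$, and so does its transpose. In particular, the successive matrices $\Delta$ are martingale differences.

Expanding $(M-M^\top)(M-M^\top)^\top\succeq0$ gives $\Delta^2\preceq2(MM^\top+M^\top M)$. Conditionally on the past, therefore,
$$\mathbb E\Delta^2\preceq\frac2c\Big(\|Z_1\|_F^2\,Z_2Z_2^\top+\|Z_2\|_F^2\,Z_1Z_1^\top\Big).$$
Put $e=\|Z_1\|_F^2+\|Z_2\|_F^2$. Since $\|Z_1\|^2,\|Z_2\|^2\le2\theta$, we obtain
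$$\|\Delta\|\le4\theta,\qquad\|\mathbb E\Delta^2\|\le\frac{4\theta e}c,\qquad|\operatorname{tr}\Delta|\le e\le4c\theta.\tag{2}$$

By Lemma 2, after every input,
$$\sum ff^\top+\sum_{\text{stored }Z}ZZ^\top=\sum zz^\top+\sum\Delta.\tag{3}$$

**Energy.** Let $e_h$ be the sum of $e$ over all merges of two level-$h$ blocks. Let $\tau_h$ be the running sum of $\operatorname{tr}\Delta$ over those merges. Deflation only removes energy, so $e_0\le E$. For the same reason, $e_{h+1}\le e_h+\tau_h$ with the final value of $\tau_h$.

Apply Lemma 1(a) to $\tau_h$, with $D=1$ and
$$\kappa=4c\theta\le\frac E{5L^4},\qquad\sigma^2=2E\kappa,\qquad r=\frac EL .$$
By (2), its predictable variation is at most $\kappa e_h$. So the probability that $e_h\le2E$ and yet $|\tau_h|$ ever reaches $E/L$ is at most $2e^{-L^2}$.

Exclude these events for all $h<L$. Induction then gives $e_h\le(1+h/L)E\le2E$, and $|\tau_h|<E/L$ at all times. Taking traces in (3) bounds the emitted energy by $2E$. By Lemma 2, at most $4E/\theta=160\ell L^3$ columns are emitted.

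**Error.** Outside the excluded events, (2) bounds the predictable variation of $\sum\Delta$ by
$$\frac{4\theta}c\cdot2LE\le\frac{E^2}{5\ell^2L}=:\sigma^2 .$$
All columns lie in the span of the inputs, which is a fixed subspace of dimension at most $n$. Apply Lemma 1(a) in that subspace, with $\kappa=4\theta$ and $r=E/\ell$. Except with further probability $2ne^{-2L}$, we have $\|\sum\Delta\|\le E/\ell$ at all times.

The stored blocks contribute at most $2L\theta\le E/\ell$ to (3). So the error is at most $2E/\ell$. The total failure probability is at most $2Le^{-L^2}+2ne^{-2L}\le2^{-L}$. This proves Lemma 5.

**Lemma 6.** Suppose $\ell\ge L$. On the event of Lemma 5, Register's input meets its bounds. Track then does not halt, and its error is at most $2E/\ell+10E/\ell$.

On every execution, the halting rule limits Filter to $O(k+\ell L^3c)$ bits. It limits Register to $O(\ell^2L^3\log(\ell L))$ bits, because the bound on Gram entries in A.2 uses only deflation. The total is $O(k+\ell^2L^4)$.

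If $\ell<L$, Lemma 3 applies directly, and $k\ell\log(2n)=O(kL^2)$. ∎

### A.5 Proofs of Theorems 1 and 2

Condition on the sample. This fixes the epochs and the input of every tracker. A shrink needs $O(\ell^2)$ words of workspace, which is within the stated bounds because $d_x,d_y\ge1/\epsilon$.

**Theorem 1.** An epoch has at most $n$ selected columns. Their total energy is at most $2g\cdot3N/g=6N$. The events of Lemma 4, and of Lemma 6 for the two relevant epochs, all hold with probability at least $1-3\cdot2^{-L}\ge1-\delta$. The query error is then at most
$$3\cdot12\cdot6N/\ell+N/\ell\le\epsilon N .$$
Any $N$ steps meet at most two epochs, which cost $O(nL^2+\ell^2L^4)=O(\ell^2L^4)$ bits. ∎

**Theorem 2, accuracy.** Closing columns are not given to trackers. By (1), a tracker in layer $i$ therefore receives at most $n$ columns, of total energy at most $E_i$. There are at most $2R$ layers. So the events of Lemma 4, and of Lemma 6 for all retained epochs, hold with probability at least $1-5R\,2^{-L}\ge1-\delta$.

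Let $i^*\ge0$ be least with $2^{i^*}N\ge\Lambda$. Since $N\le\Lambda\le RN$, this layer exists and $16\Lambda\le E_{i^*}\le32\Lambda$. By (1) and Lemma 4, the window has charge at most $16\Lambda$. It also has at most $n$ selected columns. Hence no closed epoch of layer $i^*$ lies entirely in $W$, and the two retained epochs of that layer cover $W'$.

The query thus selects a layer $i\le i^*$. Directly stored columns cause no error. The total error is at most
$$36E_i/\ell+\Lambda/\ell\le1153\Lambda/\ell\le\epsilon\|X_W\|_F\|Y_W\|_F .$$

**Theorem 2, cost.** Each layer stores $O(m+\ell)=O(m)$ columns.

Put $K=\min\{R,N/m\}\ge1$, and fix a layer and $N$ consecutive steps. These steps have charge at most $8gR\cdot3N/g=24RN$. A closed epoch lying inside them was closed by its charge, so there are at most $2R$ such epochs. At most $N/m$ of them start a tracker. Including the two epochs at the ends, $O(K)$ trackers are active, with at most $3n$ inputs in total.

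Since $m\le\ell^2$, we have $n\le24K\ell^2L$. By Lemma 6, the layer sends $O(K\ell^2L^4)$ bits. There are $O(L)$ layers, and balancing adds $O(nL)$ bits. ∎

### A.6 Proofs of Lemmas 7 and 8

**Lemma 7.** Let $\Pi$ project onto $F$, and let $h$ be a standard Gaussian vector. Using $\cosh x\le e^{x^2/2}$,
$$\mathbb E_ve^{\|\Pi v\|^2/4}=\mathbb E_h\mathbb E_ve^{\langle\Pi h,v\rangle/\sqrt2}\le\mathbb E_he^{\|\Pi h\|^2/4}=2^{\dim F/2}.$$
Markov's inequality gives $\Pr[\|\Pi v\|^2>n/2]\le2^{n/16}e^{-n/8}\le2^{-n/9}$. ∎

**Lemma 8.** Fix the coins so that the success probability is at least $1/2$. Let $\mu$ and $\nu$ be the laws of $G$ and $V$.

*A large rectangle.* Transcripts partition the inputs into rectangles $\mathcal S\times\mathcal T$. A fixed $V$ meets at most $2^a$ of them. So the rectangles with $\mu(\mathcal S)<2^{-a-3}$ have total probability at most $1/8$. The same holds for those with $\nu(\mathcal T)<2^{-b-3}$.

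Some remaining rectangle has conditional success probability at least $1/4$. Fix it. At least a $1/8$ fraction of the matrices $G\in\mathcal S$ succeed with at least a $1/8$ fraction of $\mathcal T$. Call these matrices *good*.

*Many independent directions.* Put $k=\lfloor n/(8s)\rfloor$, so that $n/16\le ks\le n/8$. Draw $V^1,\dots,V^k$ independently and uniformly from $\mathcal T$, and list their columns in order. Call a column *new* if its distance from the span of all earlier columns is at least $\sqrt{n/2}$. Call $V^i$ *fresh* if at least half of its columns are new.

Fix the earlier matrices. By Lemma 7, a matrix drawn from $\nu$ fails to be fresh with probability at most $2^s2^{-ns/18}\le2^{-ns/20}$. For a matrix drawn from $\mathcal T$, this probability is at most $2^{b+3-ns/20}\le1/16$.

For a good $G$, each successive $V^i$ is therefore both fresh and successful with conditional probability at least $1/16$. By averaging, there are fixed fresh $V^1,\dots,V^k\in\mathcal T$ such that the set $\mathcal S^*$ of $G\in\mathcal S$ succeeding with all of them satisfies
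$$\mu(\mathcal S^*)\ge2^{-a-6-4k}.\tag{4}$$

*Volume.* Let $U$ consist of $r=\lceil n/32\rceil$ of the new columns. Gram–Schmidt gives $\det(U^\top U)\ge(n/2)^r$. By the Cauchy–Binet formula, some $r\times r$ minor of $U$ has magnitude at least
$$(n/2)^{r/2}2^{-n/2}\ge(2^{-17}\sqrt n)^r .$$
Condition on the entries of a row of $G$ outside the index set of this minor. A change of variables shows that the corresponding row of $GU$ has density at most $(2^{16}/\sqrt n)^r$. The rows are independent, so $GU$ has density at most $(2^{16}/\sqrt n)^{rd}$.

Within the rectangle, Bob's output depends only on his input. So for all $G\in\mathcal S^*$, the matrix $GU$ lies in one fixed Frobenius ball of radius $\gamma\sqrt{nrd}$. This ball has volume at most $(\sqrt{2\pi e}\,\gamma\sqrt n)^{rd}$. Hence $\mu(\mathcal S^*)\le2^{-21rd}$. Comparing with (4) gives
$$a\ge21nd/32-n/2-6\ge nd/8.\qquad∎$$

### A.7 Proof of Theorem 3

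Set
$$n=m,\qquad d=d_x-1,\qquad s=\Big\lfloor\frac{\gamma^2}{9\epsilon^2n}\Big\rfloor,\qquad p=\max\Big\{1,\Big\lfloor\frac N{Rn}\Big\rfloor\Big\}.$$
The hypotheses force $n\ge1/\epsilon\ge1/c_0$. For small $c_0$ we thus have $n\ge300$, $1\le s\le\min\{d_y,n/8\}$ and $ns\ge\gamma^2/(18\epsilon^2)$. Also $N/(2R)\le pn\le N/K$.

**Segments.** An instance $(G,V)$ of Lemma 8 defines a *segment* of $n$ pairs, each repeated $p$ times. In the $t$-th pair:

- Alice's vector is $\sqrt{R/d}$ times column $t$ of $G$, with a last coordinate added to make its squared norm $R$.
- Bob's vector is $\sqrt{R/s}$ times row $t$ of $V$, padded with zeros.

Suppose the segment is followed by $N-pn$ copies of the pair of standard basis vectors $(e_{d_x},e_1)$. The upper-left $d\times s$ block of the resulting window product is $RpGV/\sqrt{ds}$. Moreover $\|X_W\|_F\|Y_W\|_F\le Rpn+N\le3Rpn$. A correct answer therefore gives every $Gv_j$ to within
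$$3\epsilon n\sqrt{ds}\le\gamma\sqrt{nd}.$$

**A cheap segment.** Suppose that in the first $N$ steps Alice always sends at most $a^*=c_0Kmd_x$ bits and Bob at most $b^*=c_0K\epsilon^{-2}$ bits. Feed the protocol $J=\lfloor N/(pn)\rfloor\ge K/2$ independent random segments. Let $a_j$ and $b_j$ count the bits sent during segment $j$.

Some $j$ has $\mathbb E[a_j/a^*+b_j/b^*]\le4/K$. By Markov's inequality, with probability at least $5/6$,
$$a_j\le24c_0md_x\qquad\text{and}\qquad b_j\le24c_0\epsilon^{-2}.$$

**Reduction.** Given $(G,V)$, the parties generate the first $j-1$ segments from public coins and simulate them without talking. They run the protocol on their own instance as segment $j$, aborting if either limit would be exceeded. Alice then sends her memory. Bob simulates both sites on the basis-vector pairs and reads off the answer.

This succeeds with probability at least $2/3-1/6=1/2$. For small $c_0$, Bob sends at most $ns/40$ bits, and Alice sends at most $25c_0md_x<nd/8$ bits. This contradicts Lemma 8.

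The last assertion of the theorem follows from $md_x\ge\epsilon^{-2}$. ∎

### A.8 Proof of Theorem 4

Let $s=\lfloor1/(3\epsilon)\rfloor$. Use the inputs $X=G/\sqrt s$ and $Y=V/\sqrt s$, where $G,V\in\{\pm1\}^{s\times N}$, padded with zero rows.

The transcript and Alice's final state partition these inputs into at most $2^{S+b}$ rectangles. Suppose $S+b\le Ns/25$. Then some rectangle $\mathcal S\times\mathcal T$ has both sides of density at least $2^{-Ns/25}$.

A set of matrices is contained in the product of its row projections. So some row projections $\mathcal S_i,\mathcal T_j\subseteq\{\pm1\}^N$ have density at least $2^{-N/25}$.

Let $\phi$ be the Hamming distance from a uniform point to $\mathcal S_i$, and let $\bar\phi$ be its mean. The bounded differences inequality gives
$$\Pr[\phi=0]\,\Pr[\phi\ge N/4]\le e^{-2\bar\phi^2/N}e^{-2(N/4-\bar\phi)_+^2/N}\le e^{-N/16}.$$
The same bound holds for $-\mathcal S_i$. For $N\ge100$ we have $2\cdot2^{N/25}e^{-N/16}<2^{-N/25}$. Hence some $v\in\mathcal T_j$ is within distance $N/4$ of both $\mathcal S_i$ and $-\mathcal S_i$.

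The rectangle thus contains inputs $(G,V)$ and $(G',V)$ with $(GV^\top)_{ij}\ge N/2$ and $(G'V^\top)_{ij}\le-N/2$. Each site ends in the same state on both inputs. But the two products differ by at least $N/s>2\epsilon N$, so one answer is wrong. ∎

### A.9 Proof of Theorem 5

**Upper bound.** We have $\sum_ik_i\le\epsilon^{-2}$ and $\sum_jk_j'\le\epsilon^{-2}$. This bounds both the communication and the number of heavy indices.

The product is $XY^\top=\sum_{i,j}\sigma_i\tau_j\langle u_i,v_j\rangle p_iq_j^\top$. An index that is not heavy has squared singular value at most $2\epsilon$. The pairs with no heavy index therefore contribute a matrix of norm at most $2\epsilon$. Every other pair is estimated exactly once.

By symmetry, it suffices to treat the pairs with $i$ heavy and $k_j'\le k_i$. They satisfy $\sigma_i^2\le2\epsilon^2k_i$ and $\tau_j^2\le2\sigma_i^2$.

The component of $\hat u_i$ along $u_i$ has mean $1$ and variance $(\pi/2-1)/k_i$. Its orthogonal component is a centered isotropic Gaussian with variance $\pi/(2k_i)$. Adding and subtracting an independent Gaussian along $u_i$, we can write
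$$\hat u_i-u_i=\beta_iu_i+\sqrt{\pi/(2k_i)}\,\zeta_i .$$
Here $\mathbb E\beta_i^2\le\pi/k_i$, and the $\zeta_i$ are independent standard Gaussian vectors.

Express the error in the orthonormal families $(p_i)$ and $(q_j)$. By Bessel's inequality, the terms involving $\beta_i$ have expected energy at most
$$\sum_{i\text{ heavy}}\sigma_i^2\cdot\frac\pi{k_i}\cdot2\sigma_i^2\le4\pi\epsilon^2 .$$

The terms involving $\zeta_i$ form a matrix of independent centered Gaussians, because the $v_j$ are orthonormal. Entry $(i,j)$ has variance at most $2\pi\epsilon^2\min\{\sigma_i^2,\tau_j^2\}$. The variances in each row and each column sum to $O(\epsilon^2)$. The fourth moments sum to $O(\epsilon^4\sum_{i,j}\sigma_i^2\tau_j^2)=O(\epsilon^4)$. By Lemma 1(c), the expected norm is $O(\epsilon)$.

**Lower bound.** Put $n=8m$ and $s=\lfloor1/(4\epsilon^2n)\rfloor$, so that $1\le s\le d_y$. Take $X=I_n$ and $Y=V^\top/\sqrt s$, padded with zero rows, where $V$ is uniform in $\{\pm1\}^{n\times s}$.

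A correct output places every column of $V$ within $\epsilon n\sqrt s\le\sqrt n/2$ of the column space of the first $n$ rows of $A$. This space has dimension at most $n/8$. Once the coins are fixed, Alice has at most $2^b$ possible outputs, where $b$ bounds the bits sent by Bob. By Lemma 7, the success probability is at most $2^{b-ns/9}$. Hence $b\ge ns/9-1\ge\epsilon^{-2}/72-1$. ∎

### A.10 Memory in Bits

The lower bounds count only the bits kept between steps. To compare with them, end each selected step by rounding every stored entry toward zero, to a multiple of $\rho$. Also increase $L$ by $O(\log(d_x+d_y))$, so that Lemma 1(a) can be applied in the ambient space in A.4.

Rounding never increases energy, so the energy bounds in A.2 and A.4 remain valid. Each $P$ is still fresh, so the merge errors remain martingale differences.

Rounding moves a block by at most $\rho\sqrt{2\ell(d_x+d_y)}$ in Frobenius norm. A block that has not changed is already rounded, and a block that receives new data is deflated again. Thus the spectral bounds on blocks are exceeded by at most one such perturbation.

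An epoch involves $\operatorname{poly}(n,\ell,L)$ roundings, and all norms are $\operatorname{poly}(N,R)$. Taking $1/\rho$ to be a large enough polynomial in $N,R,d_x,d_y,\ell,L$ has two effects. It changes the spectral bounds by a factor of at most $1.001$, and it adds at most $N/\ell$ to the query error. The slack in the constants absorbs both. For constant $\delta$, words of $O(\log(NRd_xd_y/\epsilon))$ bits therefore suffice.

## B Additional Examples

**Example 1.** Let $Z_A=(3,4)$, $Z_B=(1,-2)$ and $\theta=9$. Then $Z_AZ_B^\top=-5$, and only Alice exceeds the threshold. Her singular vector is $v=(0.6,0.8)$, so she sends $q=(1,1)$.

The snapshot has halves $7/\sqrt2$ and $-1/\sqrt2$, whose product is $-7/2$. The remaining rows are $(-\frac12,\frac12)$ and $(\frac32,-\frac32)$. Both are below the threshold, and their product is $-3/2$. The two parts sum to exactly $-5$, although $q$ is only a rough description of $v$.
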